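# On Deterministic Dynamic Minimum Cut and $f$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Thorup and Karger showed in 2000 that the minimum cut of a fully dynamic graph can be approximated within a factor $2+\varepsilon$ in polylogarithmic amortized time. Their algorithm samples edges, and its guarantee requires the updates to be independent of the sample. We obtain the same factor deterministically, in $O(\varepsilon^{-6}\log^5 m)$ amortized time, for unweighted multigraphs of arbitrary connectivity. The same data structure approximates strength and fractional arboricity within $1+\varepsilon$. For general matroids, it approximates the base packing and covering numbers with $O(\varepsilon^{-4}\log^4 m)$ amortized rank queries, whereas earlier deterministic bounds were polynomial in those numbers. The method has a parallel in the equivalence of $f$-divergence objectives under transformations of the cost. We keep a packing nearly stationary for all monotone costs at once, and use different divergences for repair, running time and accuracy.

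## 1 Introduction

The dynamic minimum cut problem asks us to track the edge connectivity $\lambda$ of a graph while edges are inserted and deleted. Tree packing is a natural tool for it, since the largest fractional packing of spanning trees has value between $\lambda/2$ and $\lambda$. Thorup and Karger (2000) turned this fact into a $(2+\varepsilon)$-approximation with polylogarithmic update time.

The difficulty is that a good packing has at least of order $\lambda$ trees, and one update can affect all of them. Algorithms based on packings deal with this in two ways: (1) they accept an update cost polynomial in the size of the packing, or (2) they sample edges until few trees suffice (Thorup, 2007; de Vos and Christiansen, 2025; de Vos and Grilnberger, 2025; Arkhipov and Kolmogorov, 2025). The first is slow on well-connected graphs. For minimum cut, the second gives no guarantee once updates depend on earlier answers, as happens when a user keeps reinforcing the reported cut. This leaves a basic question: *Can a deterministic algorithm maintain a constant-factor approximate minimum cut in polylogarithmic time, however large the cut is?*

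We answer it affirmatively with an invariant that has a parallel in learning theory. In their study of weak-to-strong generalization, Yao et al. (2025, Theorem 4.3), following Daunas et al. (2024), replace one $f$-divergence in an objective by another. The solution is preserved if the cost is transformed by $f_2'\circ(f_1')^{-1}$, up to normalization. This suggests that the divergence an algorithm works with can differ from the one that certifies its answer.

An approximate analogue of this equivalence holds for packings. The invariant we maintain concerns only costs with values in $\{0,1\}$. A violation is then a discrepancy between two counts, and the pigeonhole principle locates edges that repair it. In particular, no tree needs its own search structure over the edges of the graph.

For inputs with at most $m$ edges or elements, we obtain the following deterministic bounds.

1. A $(2+\varepsilon)$-approximate minimum cut of a multigraph can be maintained in $O(\varepsilon^{-6}\log^5 m)$ amortized time.
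2. Strength and fractional arboricity can be maintained within $1+\varepsilon$ in the same time, with explicit packings as certificates.
3. The fractional packing and covering numbers of a matroid can be maintained within $1+\varepsilon$ using $O(\varepsilon^{-4}\log^4 m)$ amortized rank queries.

To our knowledge, no constant-factor approximation of minimum cut with polylogarithmic update time was known against an adaptive adversary, even with randomization.

## 2 Related Work

**Dynamic minimum cut.** Thorup (2007) maintains an exact minimum cut deterministically in $\tilde O(\lambda_{\max}^{14.5}\sqrt n)$ time when $\lambda\le\lambda_{\max}$. De Vos and Christiansen (2025) reduce this to $\tilde O(\lambda_{\max}^{5.5}\sqrt n)$, and obtain $\tilde O(m^{11/12})$ amortized time for all simple graphs. Deterministic $n^{o(1)}$ time is known for certain subpolynomial ranges of $\lambda$ (Jin et al., 2024; El-Hayek et al., 2026). For unrestricted $\lambda$, randomization gives a factor $1+o(1)$ in $n^{o(1)}$ time (El-Hayek et al., 2025). Dynamic cut sparsifiers give a factor $n^{o(1)}$ deterministically in $n^{o(1)}$ time (Goranci et al., 2021), and a factor $O(\log n)$ in randomized polylogarithmic time against an adaptive adversary (Bernstein et al., 2022). We match the factor of Thorup and Karger without randomness.

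**Dynamic packing and covering.** The closest work maintains greedy packings, in which each base is a lightest base for the loads of its predecessors. Table 1 lists the resulting bounds. Here $\Phi$ and $\rho$ stand for upper bounds on the packing and covering numbers. For simple graphs, de Vos and Christiansen also approximate arboricity deterministically in $O(\varepsilon^{-5}\log^6m)$ time, through a reduction to densest subgraph that fails for multigraphs.

| Problem | Earlier deterministic | Earlier randomized | This paper |
|---|---|---|---|
| Minimum cut, factor $2+\varepsilon$ (Thorup and Karger) | $\mathrm{poly}(\lambda,\varepsilon^{-1},\log m)$ | $\mathrm{poly}(\varepsilon^{-1},\log m)$, oblivious | $\varepsilon^{-6}\log^5m$ |
| Multigraph arboricity (de Vos and Christiansen) | $\rho\varepsilon^{-4}\log^6m$ | $\varepsilon^{-6}\log^7m$, oblivious; $\varepsilon^{-15}\log^{12}m$, adaptive | $\varepsilon^{-6}\log^5m$ |
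| Matroid packing (de Vos and Grilnberger) | $\Phi\varepsilon^{-4}\log^3m$ | | $\varepsilon^{-4}\log^4m$ |
| Matroid covering (Arkhipov and Kolmogorov) | $(\rho^2\varepsilon^{-2}+\rho\varepsilon^{-4})\log^3m$ | $\varepsilon^{-6}\log^6m$, oblivious | $\varepsilon^{-4}\log^4m$ |

*Table 1: Update time for graphs and rank queries for matroids, up to constants. The earlier bounds in the last row are worst-case. All others are amortized.*

**$f$-Divergence and load balancing.** Several of our ingredients are known. One point of a base polytope minimizes all symmetric separable convex objectives, a fact going back to Fujishige (1980). Harb et al. (2023) and Arkhipov and Kolmogorov (2025) connect it to tree packing. Ackermann et al. (2008) exploit the invariance of matroid best responses under monotone changes of cost. Exponential costs are the standard certificate for packings (Plotkin et al., 1995). Local rebalancing underlies dynamic densest subgraph algorithms (Sawlani and Wang, 2020) and static push-relabel algorithms for matroids (Quanrud, 2024), and Arkhipov and Kolmogorov also cap loads. Our contribution is the invariant of Definition 4.1 and a procedure that restores it in polylogarithmic time per exchange.

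## 3 Preliminaries

### 3.1 Dynamic Graphs and Matroids

Let $E$ be the current ground set of a loopless matroid with rank function $r$. Initially $E$ is empty, and each update inserts or deletes one element without changing the ranks of sets that avoid it. A bound $m\ge2$ on $|E|$ is given, and $1/m\le\varepsilon\le1$. We consider two models.

- In the **graph model**, $E$ is the edge set of an unweighted multigraph on $V=\{1,\dots,n\}$, with $2\le n\le m$. Independent sets are forests, we put $R=n-1$, and we measure time.
- In the **matroid model**, we put $R=r(E)$ and count rank queries, as do de Vos and Grilnberger (2025).

**Definition 3.1 (Packing and covering numbers).** For $E\ne\emptyset$,
$$\Phi=\min_{A\subseteq E:\ r(E\setminus A)<R}\frac{|A|}{R-r(E\setminus A)},\qquad \rho=\max_{\emptyset\ne A\subseteq E}\frac{|A|}{r(A)}.$$
Both are set to zero when $E=\emptyset$.

For graphs, $\Phi$ is the strength and $\rho$ is the fractional arboricity. Taking $A$ to be a minimum cut shows $\Phi\le\lambda$. If $E\neq\emptyset$, both numbers lie in $[1,m]$, except that $\Phi=0$ for a disconnected graph.

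Throughout the paper we fix
$$\eta=\frac{\varepsilon}{16},\qquad q=1+\eta,\qquad h=3+\log_q\frac m\eta,\qquad g=\Big\lceil\frac h\eta\Big\rceil,\qquad b=4g.$$
Thus $b=\Theta(\varepsilon^{-2}\log m)$.

### 3.2 Packings via $f$-Divergence

**Definition 3.2 (Packing).** A *$k$-packing* is a list $F_1,\dots,F_k$ of independent sets in which every element has *load* $L(e)=|\{i:e\in F_i\}|$ at most $b$. We write
$$E_\tau=\{e:L(e)\le\tau\},\qquad r_\tau=r(E_\tau),\qquad I_{i,\tau}=F_i\cap E_{\tau+1}.$$

For convex $f$ with $f(1)=0$, the $f$-divergence of $L/b$ from the counting measure on $E$ is
$$\mathrm D_f(L)=\sum_{e\in E}f\big(L(e)/b\big).$$
An element of load $t$ has marginal cost proportional to $f'(t/b)$. Table 2 lists the divergences we use.

| Divergence | $f(s)$, up to a constant | Cost at load $t$, up to an affine map | Role |
|---|---|---|---|
| Hockey stick | $(bs-\tau-\frac12)_+$ | $\mathbb I(t>\tau)$ | Detection and repair |
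| Pearson $\chi^2$ | $(s-1)^2$ | $t$ | Running time |
| Exponential | $q^{\pm bs}$ | $\pm q^{\pm t}$ | Accuracy |

*Table 2: Three divergences of the same packing.*

For a function $w$ of the load and an independent set $X$, define
$$w[X]=\sum_{e\in X}w(L(e))+(R-|X|)\,w(b+1),\qquad w^+(t)=w(t+1).$$
Each of the $R-|X|$ missing elements is thus priced as if its load were $b+1$.

Finally, $B$ denotes a lightest base, obtained by scanning $E$ in order of increasing load and keeping each element that preserves independence. It satisfies $|B\cap E_\tau|=r_\tau$ for all $\tau$. It is used only in the analysis.

## 4 Theoretical Analysis

### 4.1 Equivalence of $f$-Divergences for Packings

A packing is stationary for $\mathrm D_f$ when each of its sets is a cheapest base for the marginal costs. For strictly convex differentiable generators, the transformation $f_2'\circ(f_1')^{-1}$ is increasing, so exact stationarity does not depend on $f$. Approximate stationarity does depend on $f$. The following condition is an approximate version that survives monotone transformations.

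**Definition 4.1 (Balance).** A packing is *balanced* if, for all $i$ and all integers $0\le\tau<b$,
$$r_\tau-|I_{i,\tau}|\le\eta\min\{r_\tau,\ R-r_\tau\}.\tag{1}$$

**Theorem 4.1 (Proved in Appendix B.1).** *A packing is balanced if and only if, for every $i$ and every $w:\{0,\dots,b+2\}\to[0,\infty)$,*
$$w[F_i]\le(1+\eta)\,w^+[B]\quad\text{if $w$ is nondecreasing},\tag{2}$$
$$w[F_i]\ge(1-\eta)\,w^+[B]\quad\text{if $w$ is nonincreasing}.\tag{3}$$

*Proof sketch.* Both inequalities are linear in $w$, and every nonnegative monotone function is a nonnegative combination of thresholds. For thresholds, they reduce to (1).

In (2), $w$ is the marginal cost of an increasing convex generator. In (3), it is the marginal gain of a decreasing one. Balance therefore certifies approximate stationarity for all these divergences. Yet it can be checked with $b$ comparisons, since at each level only the smallest $|I_{i,\tau}|$ matters.

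### 4.2 Accuracy of Balanced Packings

Let $\ell^-$ be the smallest load. Let $\ell^+$ be the largest load if every $F_i$ has $R$ elements, and let $\ell^+=b+1$ otherwise.

**Theorem 4.2 (Proved in Appendix B.2).** *Let $E\ne\emptyset$. Every $k$-packing satisfies $\rho\,\ell^-\le k$, and it satisfies $\Phi\ge k/\ell^+$ if $\ell^+\le b$. If the packing is balanced, the following also hold.*

*(a) If $\Phi>0$ and $g\le k/\Phi\le2g$, then $\ell^+\le(1+5\eta)k/\Phi\le b$.*

*(b) Under the assumptions of (a), some $\tau\in\{0,\dots,b-1\}$ has $r_\tau<R$ and*
$$|E\setminus E_\tau|\le(1+8\eta)\,\Phi\,(R-r_\tau).$$

*(c) If $g\le k/\rho\le2g$, then $\ell^-\ge(1-4\eta)k/\rho$.*

*Proof sketch.* We apply Theorem 4.1 to the costs $q^{t}$ and $q^{-t}$, sum over the packing, and compare with the definitions of $\Phi$ and $\rho$.

It suffices to know the right $k$ within a factor of two, so $O(\log m)$ packings cover all cases. Part (b) supplies the partition from which we extract a cut.

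### 4.3 Restoring Balance

**Definition 4.2 (Move).** A *move at $(i,\tau)$*, where $0\le\tau<b$, takes an element $x\in E_\tau$ that is not spanned by $I_{i,\tau}$ and adds it to $F_i$. If this closes a circuit, it removes from $F_i$ an element $y$ of that circuit with $L(y)\ge\tau+2$.

A move exists whenever (1) fails at $(i,\tau)$, because then $r_\tau>|I_{i,\tau}|$. The algorithm is as follows.

1. Give an inserted element load zero. Remove a deleted element from every $F_i$.
2. While (1) fails at some $(i,\tau)$, make one or more moves at $(i,\tau)$.

**Theorem 4.3 (Proved in Appendix B.3).** *Let $k\le2mg$. The algorithm keeps a $k$-packing balanced, and its total number of moves is at most $b^2$ times the number of insertions. It can be implemented deterministically with*

*(a) $O(b^2\log m)$ amortized rank queries per update in the matroid model;*

*(b) $O(b^3\log m)$ amortized time per update in the graph model, after $O(kb+bn\log m)$ initialization time.*

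*Proof sketch.* Every move lowers the $\chi^2$ divergence. For graphs, all $k$ forests share one dynamic spanning forest of each $E_\tau$. When (1) fails, $I_{i,\tau}$ has more components than $E_\tau$. Among representatives of its components, two must then be joined in the shared forest. Binary search on the path between them finds a move.

The relative slack in (1) pays for the search. We inspect $O(D+\min\{r_\tau,R-r_\tau\})$ pairs of vertices and make at least $D=r_\tau-|I_{i,\tau}|$ moves. When (1) fails, this amounts to $O(1/\eta)$ pairs per move.

### 4.4 Dynamic Minimum Cut, Packing and Covering

**Theorem 4.4 (Proved in Appendix B.4).** *There is a deterministic fully dynamic algorithm that maintains numbers $\hat\Phi$ and $\hat\rho$ with*
$$\frac{\Phi}{1+\varepsilon}\le\hat\Phi\le\Phi,\qquad \rho\le\hat\rho\le(1+\varepsilon)\rho.$$
*In the matroid model, it uses $O(\varepsilon^{-4}\log^4m)$ amortized rank queries per update.*

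*In the graph model, it uses $O(\varepsilon^{-6}\log^5m)$ amortized time per update, after $O(\varepsilon^{-4}m\log^3m)$ initialization time. It also maintains a number $\hat\lambda$ and an implicit set $\emptyset\ne X\subsetneq V$ whose edge boundary $\delta(X)$ satisfies*
$$\lambda\le|\delta(X)|\le\hat\lambda\le(2+\varepsilon)\lambda.$$
*Membership in $X$ can be tested in $O(\log m)$ time, and $\delta(X)$ can be listed in $O((1+\lambda)\log m)$ time.*

*Proof sketch.* We run Theorem 4.3 for $k=g,2g,4g,\dots$ and read off the estimates using Theorem 4.2. The set $X$ is a component of some $E_\tau$ that meets few edges outside $E_\tau$.

The number of forests may be as large as $2mg$, but each edge lies in at most $b$ forests of each packing. This is why the update time does not grow with the connectivity.

## 5 Conclusion

A $(2+\varepsilon)$-approximate minimum cut can be maintained deterministically in polylogarithmic amortized time. The same construction removes the polynomial dependence on the packing and covering numbers from deterministic dynamic algorithms for graphs and matroids. Its organizing principle is that one invariant serves many $f$-divergences, so each part of the argument can use the most convenient one.

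## Limitations

First, our bounds are amortized, and a single update may trigger many moves. They do not supersede the worst-case bounds in Table 1. Second, the graphs are unweighted. Integer capacities can be represented by parallel edges, but a change of capacity then costs one update per unit. Third, the factor two comes from the gap between strength and edge connectivity, and we do not obtain a deterministic $(1+\varepsilon)$-approximate minimum cut. Finally, the matroid bound counts rank queries and not the time needed to answer them.

# Appendix

## A Some Useful Lemmas

The first two lemmas are the only external results that the proofs require beyond elementary matroid theory.

**Lemma A.1 (Holm et al., 2001).** *A spanning forest of an initially empty graph on $n\le m$ vertices can be maintained deterministically in $O(\log^2m)$ amortized time per edge update, after $O(n\log m)$ initialization time. Each update changes at most two forest edges.*

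Parallel edges are handled by keeping them in a list with one representative.

**Lemma A.2 (Top trees; Alstrup et al., 2005).** *A forest on at most $m$ vertices, with edge weights, vertex weights and vertex marks, supports the following operations deterministically in $O(\log m)$ time each:*

- *add an isolated vertex, link, cut, or change a weight or mark;*
- *test whether two vertices are connected;*
- *return a heaviest edge, the number of edges, or the $j$-th vertex of a path;*
- *return the total vertex weight of a tree, or a marked vertex in it.*

We keep one marked vertex in every tree, called its *leader*. After a link we unmark one of the two leaders. After a cut we mark the endpoint in the part that has no leader.

**Lemma A.3.** *Let $u\ge0$ be a function of the load, and let $E\neq\emptyset$. If $u$ is nondecreasing and $\Phi>0$, then $\Phi\,u[B]\le\sum_{e}u(L(e))$. If $u$ is nonincreasing, then $\sum_eu(L(e))\le\rho\,u[B]$.*

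*Proof.* By linearity, it suffices to consider thresholds. If $\Phi>0$, then $|B|=R$. For $u(t)=\mathbb I(t\ge s)$ and $A=\{e:L(e)\ge s\}$, we get $u[B]=R-r(E\setminus A)\le|A|/\Phi$. For $u(t)=\mathbb I(t\le s)$, we get $|E_s|\le\rho\,r_s\le\rho\,u[B]$. ∎

## B Main Proof

### B.1 Proof of Theorem 4.1

A nonnegative nondecreasing function on $\{0,\dots,b+2\}$ is a nonnegative combination of the functions $w(t)=\mathbb I(t\ge s)$, $0\le s\le b+2$. So (2) holds in general exactly when it holds for these.

For $s\le1$ we have $w^+[B]=R\ge w[F_i]$, and for $s=b+2$ we have $w[F_i]=0$. In both cases (2) is automatic. For $s=\tau+2$ with $0\le\tau<b$, it reads
$$R-|I_{i,\tau}|\le(1+\eta)(R-r_\tau),$$
which is $r_\tau-|I_{i,\tau}|\le\eta(R-r_\tau)$.

Likewise, (3) reduces to the functions $w(t)=\mathbb I(t\le s)$. For $s=0$ we have $w^+[B]=0$, and for $s\ge b+1$ we have $w[F_i]=R\ge w^+[B]$. For $s=\tau+1$ with $0\le\tau<b$, it reads
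$$|I_{i,\tau}|\ge(1-\eta)r_\tau,$$
which is $r_\tau-|I_{i,\tau}|\le\eta r_\tau$. Together, these two families of inequalities are (1). ∎

### B.2 Proof of Theorem 4.2

For any $A\subseteq E$, each $F_i$ has at most $r(A)$ elements in $A$. Hence $\ell^-|A|\le k\,r(A)$, which gives $\rho\,\ell^-\le k$. If $\ell^+\le b$, each $F_i$ has $R$ elements, and at least $R-r(E\setminus A)$ of them lie in $A$. Hence $k(R-r(E\setminus A))\le\ell^+|A|$, which gives $\Phi\ge k/\ell^+$.

Now let the packing be balanced. We use $1\le R\le m$ and $q^3\le1+4\eta$ throughout.

**Common estimates for (a) and (b).** Here $\Phi>0$, so $|B|=R$. Put $w(t)=q^t$ and, for $\theta>0$, put $u_\theta(t)=q^t\,\mathbb I(t\ge\theta)$. Inequality (2) gives $w[F_i]\le q^2w[B]$ for every $i$. Therefore
$$\theta\sum_eu_\theta(L(e))\le\sum_eL(e)\,w(L(e))\le\sum_iw[F_i]\le kq^2w[B].\tag{4}$$
The elements of $B$ with load below $\theta$ contribute at most $mq^\theta$ to $w[B]$, so
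$$u_\theta[B]\ge w[B]-mq^\theta.\tag{5}$$
By the definition of $\ell^+$, some $w[F_i]$ contains the term $q^{\ell^+}$. Thus
$$q^{\ell^+}\le q^2w[B].\tag{6}$$
Also, $h\le\eta g\le\eta k/\Phi$ by assumption.

**Part (a).** Take $\theta=q^3k/\Phi$. By (5), Lemma A.3 and (4),
$$kq^3\big(w[B]-mq^\theta\big)\le\theta\Phi\,u_\theta[B]\le kq^2w[B].$$
Rearranging gives $\eta\,w[B]\le mq^{\theta+1}$. With (6), we obtain $q^{\ell^+}\le(m/\eta)q^{\theta+3}=q^{\theta+h}$. Consequently
$$\ell^+\le(q^3+\eta)\frac k\Phi\le(1+5\eta)\frac k\Phi\le4g=b.$$

**Part (b).** Take $\theta=k/\Phi-h$, so that $\theta\ge(1-\eta)k/\Phi>0$. Part (a) gives $\ell^+\le b$, and therefore $\ell^+\ge k/\Phi$. By (6),
$$mq^\theta\le mq^{-h}q^{\ell^+}=\eta q^{\ell^+-3}\le\frac\eta q\,w[B].$$
So (5) gives $u_\theta[B]\ge w[B]/q>0$. Substituting this into (4),
$$\sum_eu_\theta(L(e))\le\frac{kq^3}{\theta}\,u_\theta[B]\le\frac{1+4\eta}{1-\eta}\,\Phi\,u_\theta[B]\le(1+8\eta)\,\Phi\,u_\theta[B].$$
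Since $u_\theta(0)=0$, on $\{0,\dots,b\}$ we can write $u_\theta(t)=\sum_{\tau=0}^{b-1}a_\tau\mathbb I(t>\tau)$ with $a_\tau\ge0$. The last display becomes
$$\sum_\tau a_\tau|E\setminus E_\tau|\le(1+8\eta)\,\Phi\sum_\tau a_\tau(R-r_\tau).$$
The right side is positive. Hence some $\tau$ with $R-r_\tau>0$ satisfies the claimed inequality.

**Part (c).** Put $w(t)=q^{-t}$ and $\theta=(1-3\eta)k/\rho$, so that $\theta\le b$. Inequality (3) gives
$$\sum_iw[F_i]\ge k\,\frac{1-\eta}{q}\,w[B]\ge k(1-2\eta)\,w[B].$$
The left side has $kR$ terms, counting missing elements. By Lemma A.3, the terms from elements of load at most $\theta$ add up to at most
$$\theta\sum_ew(L(e))\le\theta\rho\,w[B]=k(1-3\eta)\,w[B].$$
Every other term is at most $q^{-\theta}$. It follows that $\eta\,w[B]\le mq^{-\theta}$.

The matroid has no loops, so $B$ contains an element of load $\ell^-$, and $w[B]\ge q^{-\ell^-}$. Using $h\le\eta k/\rho$, we conclude that
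$$\ell^-\ge\theta-h\ge(1-4\eta)k/\rho.$$
∎

### B.3 Proof of Theorem 4.3

**Moves are well defined.** Write $I=I_{i,\tau}$. The element $x$ is not in $F_i$, since otherwise it would belong to $I$. Suppose that $F_i+x$ contains a circuit. This circuit is unique, and it is not contained in the independent set $I+x$. So it contains some $y\in F_i\setminus I$, and such a $y$ has load at least $\tau+2$.

After the move, $F_i$ is independent and $x$ has load at most $\tau+1\le b$. Only the loads of $x$ and $y$ change. In particular,
$$\text{a move at }(i,\tau)\text{ replaces }I_{i,\tau}\text{ by }I_{i,\tau}+x.\tag{7}$$

**Number of moves.** Consider the scaled $\chi^2$ divergence
$$\Psi=\sum_{e\in E}(b-L(e))^2\ge0.$$
Raising the load of $x$ lowers $\Psi$ by $2(b-L(x))-1\ge2(b-\tau)-1\ge1$. Lowering the load of $y$, if there is one, raises $\Psi$ by $2(b-L(y))+1\le2(b-\tau)-3$. Each move therefore lowers $\Psi$ by at least one.

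Initially $\Psi=0$. An insertion adds $b^2$. A deletion removes a nonnegative term and changes no other load. This proves the bound on the number of moves. It also shows that Step 2 terminates, at which point the packing is balanced.

**Part (a).** The numbers $|I_{i,\tau}|$ require no queries. After an update, we recompute $r_0,\dots,r_b$ with $b+1$ queries, and $R=r_b$. A move changes at most two sets $E_\tau$, so two more queries keep the ranks current.

Moves are found by the binary search technique used in matroid intersection (Chakrabarty et al., 2019). If (1) fails, then $r(I\cup E_\tau)>|I|$. Whenever $r(I\cup Y)>|I|$, one of the two halves of $Y$ has the same property. Thus $O(\log m)$ queries find $x$.

If $F_i+x$ is dependent, list $F_i\setminus I$ as $y_1,y_2,\dots$. Binary search finds the least $j$ for which $I+x+y_1+\dots+y_j$ is dependent. Then $y_j$ lies on the circuit, and we take $y=y_j$. Each move costs $O(\log m)$ queries, which proves (a).

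**Part (b): stored data.** We maintain the following.

1. For each $0\le\tau\le b$, a spanning forest $S_\tau$ of $(V,E_\tau)$, using Lemma A.1. We mirror it in top trees with leaders and keep a list of its $r_\tau$ edges.
2. For each $i$, the forest $F_i$ in top trees with leaders, with loads as edge weights. We also keep its edges in a balanced search tree ordered by load.
3. For each $i$, the set of leaders of $F_i$, stored as a balanced search tree of maximal intervals of $V$.
4. For each $0\le\tau<b$, a min-heap of the $k$ counters $|I_{i,\tau}|$.
5. For each edge, the list of at most $b$ forests that contain it.

In item 2, a vertex is created only when an edge of $F_i$ first touches it, and it is located through a balanced search tree. An absent vertex is isolated and is its own leader. Item 3 starts as the single interval $[1,n]$. Hence each empty $F_i$ takes constant space, and initialization takes $O(kb+bn\log m)$ time. Since $k\le2mg$ is polynomial in $m$, every heap operation takes $O(\log m)$ time.

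**Part (b): elementary changes.** Adding one edge to one $F_i$, or removing it, changes the load of that edge by one. This requires one link or cut and affects:

- at most $b$ counters of $F_i$;
- at most one counter, one weight and one search key in each of the at most $b$ other forests containing the edge;
- one set $E_\tau$.

The amortized cost is $O(b\log m+\log^2m)=O(b\log m)$. A move consists of at most two such changes. An edge update requires at most $b$ such changes, and one further update to each $S_\tau$. Its cost, before repairs, is $O(b^2\log m)$.

The heap minima reveal a violation of (1), or certify balance, in $O(b)$ time.

**Part (b): repairing a violation.** Suppose that (1) fails at $(i,\tau)$. Write $I=I_{i,\tau}$ and $D=r_\tau-|I|$. Then
$$D\ge1,\qquad\min\{r_\tau,R-r_\tau\}<D/\eta.\tag{8}$$
We make a batch of moves at $(i,\tau)$. All updates to $S_0,\dots,S_b$ are queued and applied after the batch. Below, $S_\tau$, $r_\tau$ and $D$ keep their initial values, while $I$ grows according to (7).

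We first form a list $P$ of vertex pairs, each of which is connected in $S_\tau$.

*Case 1: $r_\tau\le R-r_\tau$.* Let $P$ consist of the endpoint pairs of the edges of $S_\tau$. By (8), $|P|<D/\eta$.

*Case 2: $r_\tau>R-r_\tau$.* Let $Z$ consist of the leaders of $F_i$ and the endpoints of the edges of $F_i\setminus I$. Every component of $(V,I)$ contains a vertex of $Z$, because it either is a whole tree of $F_i$ or is incident with an edge of $F_i\setminus I$. Moreover, by (8),
$$|Z|\le(n-|F_i|)+2(|F_i|-|I|)\le2(n-|I|)=2(R-r_\tau+D+1)=O(D/\eta).$$
We list $Z$ from items 2 and 3, and sort it by leader in $S_\tau$. This splits $Z$ into at most $n-r_\tau$ groups. Let $P$ consist of the consecutive pairs within each group.

In both cases, $P$ has $O(D/\eta)$ pairs and is built in $O((D/\eta)\log m)$ time. In both cases, the graph $(V,I\cup P)$ has at most $n-r_\tau$ components.

We now process the pairs $(u,v)\in P$ in turn. While $u$ and $v$ are disconnected in the current $I$, we do the following.

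1. Binary search the path from $u$ to $v$ in $S_\tau$, keeping one position that is connected to $u$ in $I$ and a later position that is not. This yields an edge $x$ of $S_\tau$ joining two components of $I$.
2. Make the move at $(i,\tau)$ with $x$. If the endpoints of $x$ are connected in $F_i$, let $y$ be a heaviest edge on the path between them.

This is a valid move. The edge $x$ had load at most $\tau$ when the batch began. During the batch, a load rises only when its edge joins $I$, and that edge then stays in $I$. Since $x\notin I$, its load is still at most $\tau$. Furthermore, a path in $F_i$ between the endpoints of $x$ cannot lie within $I$, so its heaviest edge has load at least $\tau+2$.

Two distinct vertices are connected in $I$ exactly when they are connected in $F_i$ by a path whose loads are all at most $\tau+1$. By Lemma A.2, this can be tested in $O(\log m)$ time. Finding $x$ and $y$ therefore takes $O(\log^2m)$ time.

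At the end of the batch, every pair of $P$ is connected in $I$. So $(V,I)$ has at most $n-r_\tau$ components, and $|I|\ge r_\tau$. By (7), the number $M$ of moves in the batch is at least $D$. Including detection and the queued updates, the amortized cost of the batch is
$$O\Big(b+\frac D\eta\log m+M\log^2m+Mb\log m\Big)=O(Mb\log m).$$
There are at most $b^2$ moves per insertion in total, which proves (b). ∎

### B.4 Proof of Theorem 4.4

Run Theorem 4.3 for each $k=2^jg$ with $0\le j\le\lceil\log_2m\rceil$. The amortized cost per update is
$$O(b^2\log^2m)=O(\varepsilon^{-4}\log^4m)$$
rank queries in the matroid model, and
$$O(b^3\log^2m)=O(\varepsilon^{-6}\log^5m)$$
time in the graph model. Initialization takes $O(b^2m+bn\log^2m)=O(\varepsilon^{-4}m\log^3m)$ time. For every $z\in[1,m]$, one of the chosen values satisfies $g\le k/z\le2g$.

**Packing and covering.** We keep the number of elements at each load. Together with the heap of the numbers $|I_{i,b-1}|=|F_i|$, this gives $\ell^-$ and $\ell^+$ in $O(b)$ time per packing. If $E=\emptyset$, both estimates are zero. Otherwise, ranging over the maintained packings, set
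$$\hat\Phi=\max\{k/\ell^+:\ \ell^+\le b\},\qquad\hat\rho=\min\{k/\ell^-:\ \ell^-\ge1\},$$
where an empty maximum is zero.

The first assertion of Theorem 4.2 gives $\hat\Phi\le\Phi$ and $\hat\rho\ge\rho$. If $\Phi>0$, part (a) applied to a suitable $k$ gives $\hat\Phi\ge\Phi/(1+5\eta)$. Part (c) gives $\hat\rho\le\rho/(1-4\eta)$. Since $\eta=\varepsilon/16$, the stated bounds follow.

**The cut.** We extract a cut with the component-weighting device of de Vos and Christiansen (2025). In each $S_\tau$, give a vertex weight equal to the number of its incident edges outside $E_\tau$. Keep the trees of $S_\tau$ in a heap ordered by total weight. An edge whose load crosses level $\tau$ changes two weights, and each link, cut or weight change causes $O(1)$ heap operations. The time bounds are unaffected.

After each update, inspect all packings and all levels $0\le\tau\le b$ for which $S_\tau$ is disconnected. Let $X$ be the vertex set of the lightest tree found, and let $\hat\lambda$ be its weight. Every edge leaving $X$ lies outside the corresponding $E_\tau$. Hence
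$$\lambda\le|\delta(X)|\le\hat\lambda.$$

It remains to show that a sufficiently light candidate exists. If the graph is disconnected, then so is $S_b$. All its weights are zero, because $E_b=E$. Thus $\hat\lambda=0=\lambda$.

If the graph is connected, choose $k$ with $g\le k/\Phi\le2g$, and take the level $\tau$ from Theorem 4.2(b). The forest $S_\tau$ has $R-r_\tau+1\ge2$ trees, of total weight $2|E\setminus E_\tau|$. Therefore
$$\hat\lambda\le\frac{2|E\setminus E_\tau|}{R-r_\tau+1}\le2(1+8\eta)\Phi\le(2+\varepsilon)\lambda.$$

**Queries.** Membership in $X$ is a connectivity query in $S_\tau$. To list the cut, keep the edges at each vertex ordered by load, and mark the vertices of positive weight in a second copy of the top trees of $S_\tau$. The marked vertices of $X$ can be listed in $O(\log m)$ time each, by unmarking them one at a time and then restoring the marks. They have $\hat\lambda$ incidences with edges of load above $\tau$. Testing the other endpoint of each such edge lists $\delta(X)$ in $O((1+\hat\lambda)\log m)=O((1+\lambda)\log m)$ time. ∎
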